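# The Length of the Truth-Greedy Chase over Arbitrary t-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truth-greedy chase of Lanzinger, Sferrazza, Wałęga, and Gottlob evaluates fuzzy existential rules by deriving facts in order of decreasing truth. When the chase is infinite, some rules may wait forever. We continue the semi-oblivious truth-greedy chase through limit ordinals and show that it always ends in a model. We then determine how many steps it needs when ties are broken in the best possible way. With $k\ge2$ t-norms and $m\ge1$ distinct fractional degrees in the dataset, the worst case is exactly the Veblen ordinal $\varphi(k-1,0,m-1)$. In particular, one fact and four rules over two suitably chosen left-continuous t-norms require $\Gamma_0$ steps. For warded and for guarded programs with two or more t-norms, the least upper bounds are $\omega^{\omega^\omega}$ and $\varepsilon_0$, respectively. For arbitrary programs with $k\ge2$ continuous t-norms, the least upper bound is $\omega^{\omega^{\omega^{k-1}}+1}$.

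## 1 Introduction

Rules over uncertain data have to combine degrees of truth. Lanzinger et al. [10] proposed for this purpose the language $t$-Datalog$^\exists$, in which every existential rule evaluates its body with a t-norm of its own. Their complexity bounds rest on the *truth-greedy chase*, which always applies an active trigger of the highest degree. Like Knuth's generalisation of Dijkstra's algorithm [9], it never revises a fact that it has derived.

They also observed that the method can fail on infinite chases, even for guarded programs [10, Section 6]. Infinitely many triggers of high degree may keep a trigger of lower degree waiting. The natural repair is to take the limit of the first $\omega$ steps and carry on. We show that this always works, and we ask how long one has to carry on.

To see what can happen, consider a single fact $T(a)$ of degree $1/4$ and the following program $\Pi_k$, with two rules for each $i=1,\dots,k$:

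$$T(x)\odot_i T(y)\to\exists z\,N_i(x,y,z),\qquad N_i(x,y,z)\to T(z).$$

Let $k=2$. If both t-norms are the product, the chase takes $\omega$ steps. Now let $\odot_1$ be a rescaled product on each of $[\frac14,1],[\frac1{16},\frac14],\dots$, and let $\odot_2$ be a rescaled product on each of $[\frac18,\frac12],[\frac1{32},\frac18],\dots$, both being the minimum elsewhere. Each t-norm then carries the degrees past the limit points created by the other, and the chase takes $\omega^{\omega^\omega}$ steps. For two suitable left-continuous t-norms, its length is the Feferman–Schütte ordinal $\Gamma_0$.

The closest earlier work concerns sets of reals generated by monotone functions. The fusible numbers have order type $\varepsilon_0$ [5]. Friedman observed that tree embedding theorems bound the order types of such sets (see [2]), and Schmidt [12] computed bounds for the underlying orders on trees. Bufetov, Nivasch, and Pakhomov [2] attained these bounds with continuous functions of three or more arguments, obtained by transporting functions on ordinals to the reals. Pouzet and Sobrani [11] obtained $\Gamma_0$ as the maximal order type of finite series-parallel posets. These results do not supply t-norms. For that, several operations have to be associative, commutative, and monotone with respect to one common linear order.

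The main contributions of this paper are as follows.

- We show that the transfinite semi-oblivious truth-greedy chase always ends in a model, and we relate its length to the order type of the degrees in this model (Section 3).
- We construct t-norms from increasing sequences of tuples of ordinals, and we use them to find the exact worst-case length for arbitrary programs (Section 4).
- We find the least upper bounds for warded and guarded programs, the fragments singled out in [10] (Section 5), and for continuous t-norms (Section 6).

The table gives the supremum of the lengths of shortest truth-greedy chases, over all programs of a class and all datasets. None of the suprema is attained. All lower bounds hold with left-continuous t-norms.

| Programs | t-norms | Supremum |
|---|---|---|
| warded, guarded, or arbitrary | one | $\omega^\omega$ |
| warded | $k\ge2$ | $\omega^{\omega^\omega}$ |
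| guarded or weakly guarded | $k\ge2$ | $\varepsilon_0$ |
| arbitrary | $k\ge2$ | $\varphi(k-1,0,\omega)$ |
| arbitrary | $k\ge2$, continuous | $\omega^{\omega^{\omega^{k-1}}+1}$ |

## 2 Programs, Degrees, and Ordinals

In this section we recall the setting of [10] and the facts about ordinals that we use.

**Programs and datasets.** A *t-norm* is an associative, commutative, monotone operation $\odot$ on $[0,1]$ with identity $1$. It satisfies $x\odot y\le\min(x,y)$. A *program* $\Pi$ is a finite set of constant-free rules

$$R_1(\mathbf x_1)\odot_r\dots\odot_r R_\ell(\mathbf x_\ell)\to\exists\mathbf z\,S(\mathbf x,\mathbf z),$$

where the *frontier* $\mathbf x$ consists of body variables. A *dataset* $D$ assigns degrees in $(0,1]$ to finitely many null-free atoms, and $I_D$ extends it by $0$. Degrees in $(0,1)$ are *fractional*.

A *model* is an interpretation $I\ge I_D$ in which every ground head is at least as true as its body, with $\exists$ read as a supremum. It is *witnessed* if these suprema are attained.

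**Triggers.** A *trigger* is a rule with a grounding of its body variables. Its *head* is the ground head in which each existential variable is replaced by a null determined by that variable, the rule, and the image of the frontier. We regard nulls as Skolem terms. The *degree* of a trigger in $I$ is the value of its body. The trigger is *active* if its degree exceeds the value of its head, and applying it raises the head to this degree. These are the semi-oblivious notions of [10].

**Fragments.** The *affected* positions form the least set of predicate positions that contains every head position of an existential or harmful variable. Here a body variable is *harmful* if all its body occurrences are at affected positions, and *harmless* otherwise. Nulls can be derived only at affected positions.

A program is *guarded* if every rule has a body atom containing all body variables. It is *weakly guarded* if every rule has a body atom containing all harmful variables [3]. It is *warded* if every rule with a harmful frontier variable has a *ward*: a body atom that contains all such variables and shares only harmless variables with the other body atoms [1].

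**Well-quasi-orders.** We write $\oplus$ and $\otimes$ for the natural sum and product of ordinals. Every ordinal $\omega^{\omega^\delta}$, and so every $\varepsilon$-number, is closed under both. The *maximal order type* $o(Q)$ of a well-quasi-order $Q$ is the largest order type of a linear extension of its quotient partial order. It does not grow under taking subsets or monotone images. Moreover [4, 12],

$$o(P\sqcup Q)=o(P)\oplus o(Q),\qquad o(P\times Q)=o(P)\otimes o(Q),\qquad o(Q^{*})\le\omega^{\omega^{o(Q)+1}},\tag{1}$$

where $Q^*$ is the set of finite sequences ordered by subsequence embedding. By Higman's theorem [6], the expressions built from a well-quasi-ordered set with finitely many binary symbols are well-quasi-ordered by homeomorphic embedding.

**Sets of degrees.** We always order sets of degrees *from the largest down*. Thus $X\subseteq[0,1]$ is *well-ordered* if it has no infinite strictly increasing sequence, and $\operatorname{ot}X$ is then its order type under $\ge$. We write $\langle X\rangle$ for the closure of $X$ under the finitely many t-norms at hand. If one t-norm expression embeds in another, its value is at least as large. Hence $\langle X\rangle$ is well-ordered whenever $X$ is.

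**The Veblen hierarchy.** Let $K$ be a closed unbounded class of infinite powers of $\omega$. We write $e_K$ for its increasing enumeration and $\operatorname{next}_K(\alpha)$ for its least element above $\alpha$. Let $K^{(0)}=K$. For $\beta>0$, let $K^{(\beta)}$ consist of the common fixed points of the functions $e_{K^{(\beta')}}$ with $\beta'<\beta$. Finally, let

$$K^\sharp=\{\lambda>0:\lambda\in K^{(\beta)}\text{ for all }\beta<\lambda\}.$$

All these classes are closed and unbounded, and $K^{(\beta)}$ shrinks as $\beta$ grows.

Put $K_1=\{\omega^\gamma:\gamma\ge1\}$ and $K_{k+1}=K_k^\sharp$. For $k\ge2$, the enumeration of $K_k$ is the Veblen function $\varphi(k-1,0,\cdot)$. In particular, $\min K_2=\Gamma_0$. The class $E$ of $\varepsilon$-numbers equals $K_1^{(1)}$, so $E^\sharp=K_2$ as well.

## 3 Transfinite Truth-Greedy Chases

A *truth-greedy chase of length $\lambda$* for $\Pi$ and $D$ is a sequence of interpretations $(I_\xi)_{\xi\le\lambda}$ such that:

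1. $I_0=I_D$;
2. $I_{\xi+1}$ results from applying to $I_\xi$ an active trigger of maximal degree;
3. $I_\xi$ is the pointwise supremum of the earlier interpretations if $\xi$ is a limit;
4. no trigger is active in $I_\lambda$.

The last condition replaces fairness. We write $\operatorname{len}(\Pi,D)$ for the *least* length of such a chase. Our lower bounds therefore hold for every way of breaking ties.

A *derivation* is a finite tree of triggers whose leaves are atoms of $D$. Its *value* is computed from the degrees of the leaves with the t-norms of the rules. All values lie in a well-ordered set. Hence we can define $I^\infty(A)$ as the largest value of a derivation of $A$, or $0$ if there is none. The *spectrum* $\operatorname{Sp}(\Pi,D)$ is the set of fractional degrees taken by $I^\infty$.

**Proposition 1.** *Let $\Pi$ be a program, $D$ a dataset, and $\sigma=\operatorname{ot}\operatorname{Sp}(\Pi,D)$.*

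1. *A truth-greedy chase exists, and every such chase ends in $I^\infty$.*
2. *We have $\operatorname{len}(\Pi,D)\le\omega\cdot(1+\sigma)$, and $\operatorname{len}(\Pi,D)\ge\lambda$ for every limit ordinal $\lambda\le\sigma$.*
3. *$I^\infty$ is a model. For every witnessed model $J$, some map $h$ fixing the constants satisfies $I^\infty(A)\le J(h(A))$ for all atoms $A$.*

*Proof.* No trigger is active in $I^\infty$, since optimal derivations of the body atoms combine into a derivation of the head. So $I^\infty$ is a model, and $I_\xi\le I^\infty$ by induction on $\xi$.

Call $A$ *unfinished* if $I_\xi(A)<I^\infty(A)$. Suppose that such atoms exist, and let $c$ be their largest degree in $I^\infty$. An active trigger has an unfinished head $H$ and degree at most $I^\infty(H)\le c$.

Now take a derivation of value $c$ of an unfinished atom. Choose a minimal subtree whose value exceeds the degree of its root in $I_\xi$. This subtree is not a leaf, and its value is at least $c$. By minimality, its last trigger is active and has degree at least $c$. Thus a greedy step is possible, and every greedy step gives a new atom its final degree $c$. This proves the first item.

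The degrees are processed in decreasing order, and each element of the spectrum not occurring in $D$ takes at least one step. Deleting finitely many elements does not change a limit order type. This gives the lower bound in the second item.

For the upper bound, list the countably many triggers so that each occurs infinitely often. At degree $c$, go through the list and apply each trigger that is currently active with degree $c$. Every atom changes at most once. So a trigger that is active with degree $c$ at the end would have been so from some finite point on, and would have been applied. Hence each degree takes at most $\omega$ steps.

For the third item, define $h$ by recursion on Skolem terms. Send the nulls created by a rule from a frontier tuple $\mathbf a$ to a tuple attaining the supremum for $h(\mathbf a)$ in $J$. The inequality follows by induction on derivations. ∎

## 4 Chasing Arbitrary Programs

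In this section we construct the longest possible spectra.

### 4.1 From Staircases to t-Norms

A *$k$-staircase* is a sequence of countable ordinal length whose members, called *points*, are $k$-tuples of non-zero ordinals, and which is strictly increasing in every coordinate. A point $p$ is *obtained* from earlier points $q,q'$ in coordinate $i$ if

$$p(i)=q(i)\oplus q'(i).$$

We allow $q=q'$. Some points are designated as *sources*, and all the others must be obtained from earlier points. Only one coordinate of an obtained point is prescribed. Coordinates that we leave unspecified below are chosen larger than all their earlier values.

The next lemma takes care of associativity once and for all. Its last step, which replaces points by intervals, follows Jenei and Montagna [7].

**Lemma 2.** *For every $k$-staircase there are left-continuous t-norms $\odot_1,\dots,\odot_k$ and a strictly decreasing map $d$ from its points to $(0,1)$ such that $d(p)=d(q)\odot_i d(q')$ whenever $p$ is obtained from $q,q'$ in coordinate $i$.*

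*Proof.* The Cantor normal forms of the coordinates use countably many exponents. Replacing each exponent by its position among them preserves the order and $\oplus$. We may therefore assume that all coordinates are below a countable ordinal $\theta_0$.

Let $\theta=\omega^{\theta_0+1}$. Let $L$ be a maximal chain of $[1,\theta)^k$, ordered componentwise, that contains the staircase and all tuples $(\gamma,\dots,\gamma)$ with $\theta_0\le\gamma<\theta$. Then $L$ is a countable well-order with no last element.

Each projection $L\to[1,\theta)$ is onto. Indeed, given $i$ and $\gamma$, take the least $w\in L$ with $w(i)\ge\gamma$ and lower its $i$th coordinate to $\gamma$. The result is comparable with every element of $L$, so it belongs to $L$.

Choose a right inverse $s_i$ of the $i$th projection with $s_i(p(i))=p$ for all points $p$ of the staircase. It is strictly increasing because $L$ is a chain. Hence

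$$x*_iy=s_i\bigl(x(i)\oplus y(i)\bigr)$$

is associative, commutative, and monotone on $L$, and $x*_iy>x,y$.

Give the elements of $L$ positive weights summing to $1/2$, and let $d(x)$ be the total weight of $\{y:y\ge x\}$. The intervals $J_x=(d(x^+),d(x)]$, where $x^+$ is the successor of $x$, partition $(0,1/2]$. Define

$$u\odot_iv=\begin{cases}d(x*_iy)&\text{if }u\in J_x\text{ and }v\in J_y,\\ \min(u,v)&\text{if }u\text{ or }v\text{ is outside }(0,1/2].\end{cases}$$

On $(0,1/2]$ this operation is associative, commutative, monotone, and below the minimum. Elements of $(1/2,1]$ act as identities on $(0,1/2]$, and $0$ is absorbing. So $\odot_i$ is a t-norm. It is left-continuous because the intervals $J_x$ and $(1/2,1]$ are open on the left. ∎

### 4.2 Long Staircases

The difficulty in building a long staircase is to get past limit positions, where there is no last point to add to. We prepare points in advance using one coordinate, and we translate them using another.

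**Lemma 3.** *Every $k$-staircase of successor length $\alpha$ can be extended, without new sources, to length $\operatorname{next}_{K_k}(\alpha)$.*

*Proof.* To *copy* a staircase with last point $w$, we append for each of its points $q$, in order, a point with first coordinate $w(1)\oplus q(1)$. The other coordinates of the copies are free. Copying turns length $\alpha$ into $\alpha\cdot2$. Doing so $\omega$ times gives length $\alpha\cdot\omega=\operatorname{next}_{K_1}(\alpha)$, which settles $k=1$.

Assume the lemma for $k$, and put $K=K_k$. Consider a $(k+1)$-staircase of successor length $\alpha$, and call the last coordinate the *height*. Let $\Omega$ be the first uncountable ordinal, and choose $\delta$ with $\Omega^\delta$ above all heights. Define

$$G_\beta=\Omega^{\delta+2\cdot\beta},\qquad T_\beta=G_\beta\cdot\Omega,\qquad\text{so that }G_{\beta+1}=T_\beta\cdot\Omega.\tag{2}$$

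These ordinals are powers of $\omega$. Copy the staircase, giving the copies the heights $T_\beta$ for $\beta<\alpha$. We call these copies *markers*. Then append one more point, obtained from the last marker and itself in coordinate 1, and give it height $G_\alpha$.

*Claim.* Let $\beta<\alpha$. Every extension of this staircase with successor length $\mu$ and last height $a$ can be extended, without new sources, to length $\operatorname{next}_{K^{(\beta)}}(\mu)$, with all heights below $a+G_{\beta+1}$.

We prove the claim by induction on $\beta$. For $\beta=0$, apply the lemma to the first $k$ coordinates and use consecutive heights. They stay below $a+\Omega$.

Let $\beta>0$. For $\beta'<\beta$, a *$\beta'$-round* acts as follows on a staircase with successor length $\mu$ and last height $a$. Let $b=a+T_\beta$, which is the next multiple of $T_\beta$.

(a) Copy the staircase, giving the copy $q_\xi$ the height $b+G_\beta\cdot\xi$ for $\xi<\mu$. Since $\xi$ is countable, $G_\beta\cdot\xi<T_\beta$.

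(b) For each $\xi<\mu$ in turn, append a point $r_\xi$ of height

$$(b+G_\beta\cdot\xi)\oplus T_\beta=b+T_\beta+G_\beta\cdot\xi.$$

After each $r_\xi$ except the last, extend the staircase by the claim for $\beta'$.

The point $r_\xi$ is obtained from $q_\xi$ and a marker in coordinate $k+1$, so its other coordinates are free. The extension following $r_\xi$ stays below the height of $r_{\xi+1}$, because $G_{\beta'+1}\le G_\beta$. So the round is well defined. It ends with a last point, of height below $a+T_\beta\cdot3$. The lengths reached by the extensions form a strictly increasing sequence in $K^{(\beta')}$. Hence the new length exceeds $e_{K^{(\beta')}}(\xi)$ whenever $\xi+1<\mu$.

Perform $\omega$ rounds, using each $\beta'<\beta$ infinitely often. The heights stay below $a+T_\beta\cdot\omega<a+G_{\beta+1}$. The resulting length is a limit ordinal above $\mu$ that is closed under every $e_{K^{(\beta')}}$ with $\beta'<\beta$. So it belongs to $K^{(\beta)}$, and truncating proves the claim.

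Now apply the claim with $\beta=\alpha-1$ and $a=G_\alpha$. All heights remain below $G_\alpha\oplus G_\alpha$, so we can append a point of exactly this height without a new source. The staircase again has successor length, and it has passed an element of $K^{(\alpha-1)}$ above $\alpha$.

Repeat the whole construction $\omega$ times, with fresh markers each time, and let $\lambda$ be the resulting length. For every $\beta<\lambda$, the ordinal $\lambda$ is a limit of elements of $K^{(\beta)}$. Hence $\lambda\in K^\sharp=K_{k+1}$, and it remains to truncate. ∎

### 4.3 A Matching Upper Bound

The upper bound does not use associativity. Its proof adapts the method of de Jongh and Parikh [4] and Schmidt [12]. We give it in full because we need the exact indices.

**Lemma 4.** *If $X\subseteq[0,1]$ has $m\ge1$ elements, its closure under $k\ge2$ t-norms has order type at most $\varphi(k-1,0,m-1)$.*

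*Proof.* We consider more general closures. Let $X$ be well-ordered and let $B$ be a finite set of t-norms. Let $U$ be a finite list of pairs $(\odot,P)$, where $\odot$ is a t-norm and $P\subseteq[0,1]$ is well-ordered. Write $|U|$ for the natural sum of the order types of the sets $P$. Let $\langle X,U,B\rangle$ be the closure of $X$ under $B$ and under the maps $y\mapsto p\odot y$, for $(\odot,P)$ in $U$ and $p\in P$.

Put $H_0=E$ and $H_{j+1}=H_j^\sharp$, so that $H_j=K_{j+1}$ for $j\ge1$. We prove the following by induction on $j$.

$(S_j)$ If $|B|\le j$, $\lambda\in H_j$, and $\operatorname{ot}X,|U|<\lambda$, then $\operatorname{ot}\langle X,U,B\rangle<\lambda$.

For $j=0$, the closure is a monotone image of $X\times(\bigsqcup P)^*$, so (1) applies.

Assume $(S_j)$ and put $H=H_j$. Define $\psi(\beta,0)=\beta$ and, for $\alpha>0$,

$$\psi(\beta,\alpha)=\operatorname{next}_{H^{(\beta)}}\Bigl(\sup\bigl(\{\alpha\}\cup\{\psi(\beta,\alpha'):\alpha'<\alpha\}\bigr)\Bigr).$$

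Induction on $\alpha$ gives $\psi(\beta,\alpha)\le e_{H^{(\beta)}}(\beta+\alpha+1)$. Consequently,

$$\text{if }\lambda\in H^{(\beta+1)}\text{ and }\alpha,\beta<\lambda,\text{ then }\psi(\beta,\alpha)<\lambda.\tag{3}$$

So $(S_{j+1})$ follows once we show, for $|B|\le j+1$, that

$$\operatorname{ot}\langle X,U,B\rangle\le\psi(|U|,\operatorname{ot}X).\tag{4}$$

We use lexicographic induction on $(\beta,\alpha)=(|U|,\operatorname{ot}X)$. The case $\alpha=0$ is trivial. Otherwise $\lambda=\psi(\beta,\alpha)$ is an $\varepsilon$-number in $H^{(\beta)}$, above both $\alpha$ and $\beta$. Let $C=\langle X,U,B\rangle$ and $C_z=C\cap(z,1]$. Every intermediate value used to generate an element of $C_z$ also lies in $C_z$. It suffices to prove $\operatorname{ot}C_z<\lambda$ for all $z\in C$, which we do by induction on the generation of $z$.

- Let $z\in X$. Then $C_z\subseteq\langle X\cap(z,1],U,B\rangle$. This set has order type at most $\psi(\beta,\alpha')<\lambda$ for some $\alpha'<\alpha$.

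- Let $z=p\odot y$, with $(\odot,P)$ in $U$ and $p\in P$. If $p'\odot y'>z$, then $p'>p$ or $y'>y$. Hence $C_z\subseteq\langle X\cup(P\odot C_y),U',B\rangle$, where $U'$ has $P\cap(p,1]$ in place of $P$. We have $|U'|<\beta$, and the new generators have order type at most $\alpha\oplus(\beta\otimes\operatorname{ot}C_y)<\lambda$. The induction hypothesis for (4), together with (3), gives the bound.

- Let $z=x\odot y$, with $\odot\in B$. If $x'\odot y'>z$, then $x'>x$ or $y'>y$. Hence $C_z\subseteq\langle X,U'',B\setminus\{\odot\}\rangle$, where $U''$ extends $U$ by $(\odot,C_x\cup C_y)$. Since $|U''|<\lambda$, the bound follows from $(S_j)$.

This proves (4) for every $j$. Taking $j=k-1$ and $U$ empty gives the bound $\psi(0,m)=e_{K_k}(m-1)=\varphi(k-1,0,m-1)$. ∎

**Theorem 5.** *Let $k\ge2$ and $m\ge1$. If $\Pi$ uses at most $k$ t-norms and $D$ has at most $m$ distinct fractional degrees, then*

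$$\operatorname{len}(\Pi,D)\le\varphi(k-1,0,m-1).$$

*Equality holds for $\Pi_k$ with suitable left-continuous t-norms and a dataset of $m$ facts.*

*Proof.* Let $\Lambda=\varphi(k-1,0,m-1)$. The spectrum lies in the closure of the fractional degrees of $D$. Lemma 4 and Proposition 1 give $\operatorname{len}(\Pi,D)\le\omega\cdot(1+\Lambda)=\Lambda$.

For the lower bound, start from the empty staircase, and $m$ times append a source and apply Lemma 3. The result has length $e_{K_k}(m-1)=\Lambda$. Take the t-norms from Lemma 2, and give facts $T(a_1),\dots,T(a_m)$ the degrees of the sources. Under $\Pi_k$ every atom has at most one derivation, and every t-norm expression in these degrees is computed by one. So the spectrum contains $d(p)$ for every point $p$, and Proposition 1 applies. ∎

## 5 Warded and Guarded Programs

The program $\Pi_k$ joins unrelated nulls, which warded and guarded rules cannot do. We therefore need staircases in which one of the two arguments is always simple. Sources have *level* $0$. Inductively, a point has level at most $s+1$ if it has level at most $s$, or if it is obtained from a point of level at most $s+1$ and a point of level at most $s$.

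The next lemma uses the ordinals (2), for any fixed $\delta$.

**Lemma 6.** *Let $\beta$ be countable. Suppose that a 2-staircase has a last point $w$ and contains, for each $\beta'\le\beta$ and $i\in\{1,2\}$, a marker whose $i$th coordinate is $T_{\beta'}$. Then we can append $\omega^{\omega^\beta}$ points, each obtained from a marker and either $w$ or an earlier new point. Their $i$th coordinates stay below $w(i)+G_{\beta+1}$.*

*Proof.* We use induction on $\beta$. For $\beta=0$, append $(w(1)\oplus T_0\cdot n,\ w(2)+n)$ for $n=1,2,\dots$.

Let $\beta>0$, and call the intervals $[T_\beta\cdot\gamma,\ T_\beta\cdot(\gamma+1))$ *blocks*. We maintain a final segment $Y=(y_\xi)_{\xi\le\mu}$ of the staircase whose first coordinates lie in one block. Initially, $Y$ consists of $w$ and the new point $(w(1)\oplus T_0,\ w(2)+1)$. For $\beta'<\beta$, a $\beta'$-round has two parts.

(a) Let $b$ be the start of the next block in coordinate 2. For $\xi\le\mu$, append

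$$q_\xi=(y_\xi(1)\oplus T_\beta,\ b+G_\beta\cdot\xi).$$

The first coordinates lie in the block after that of $Y$, so this extends the staircase.

(b) Let $b'$ be the start of the next block in coordinate 1. For $\xi\le\mu$ in turn, append

$$r_\xi=(b'+G_\beta\cdot\xi,\ q_\xi(2)\oplus T_\beta).$$

After each $r_\xi$ with $\xi<\mu$, apply the lemma for $\beta'$. The new points fit below $r_{\xi+1}$ in both coordinates, since $G_{\beta'+1}\le G_\beta$.

The points appended in (b) form the new segment $Y$. Their first coordinates lie in one block, and their order type is $\omega^{\omega^{\beta'}}\cdot\mu+1$.

Perform $\omega$ rounds, using each $\beta'<\beta$ infinitely often. The order types of the segments have supremum $\omega^{\omega^\beta}$. Each round advances each coordinate by two blocks, so the coordinates stay below $w(i)+T_\beta\cdot\omega$. Truncate if necessary. ∎

**Theorem 7.** *Let $k\ge2$. Over warded programs with at most $k$ t-norms and all datasets, the supremum of $\operatorname{len}(\Pi,D)$ is $\omega^{\omega^\omega}$. It is not attained.*

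*Proof.* For the lower bound, take the sources $(T_j,T_j)$ for $j\le n$ and apply Lemma 6 with $\beta=n$. We obtain $\omega^{\omega^n}$ points of level at most 1. Take the t-norms from Lemma 2, and store the degrees of the sources in facts $C(a_j)$. The program

$$C(x)\to T(x),\qquad T(x)\odot_iC(y)\to\exists z\,N_i(x,y,z),\qquad N_i(x,y,z)\to T(z)\qquad(i=1,2)$$

is warded. Its derivations are unique, and its spectrum contains the degrees of all points of level at most 1. So the length is at least $\omega^{\omega^n}$.

For the upper bound, fix $\Pi$ and $D$. Call an atom *initial* if it is in $D$ or is the head of a trigger whose frontier is mapped to constants of $D$. There are finitely many initial atoms. Let $r$ be a rule with a ward, and let $\tau$ map its harmless variables to constants of $D$. Let $c_{r,\tau}$ be the largest value in $I^\infty$ of the body without the ward, over all groundings extending $\tau$. An empty body has value $1$.

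Consider a step of a truth-greedy chase that derives a non-initial atom $A$. Its rule $r$ has a ward, whose image $W$ already has its final degree. We can reassign the harmful variables outside the ward without changing $A$ or $W$. Hence $I^\infty(A)=I^\infty(W)\odot_rc_{r,\tau}$, where $\tau$ is given by the trigger.

By induction along the chase, the spectrum lies in the closure of finitely many degrees under finitely many maps $x\mapsto x\odot_rc_{r,\tau}$. By (1), its order type is below $\omega^{\omega^\omega}$. By Proposition 1, so is the length. ∎

A guarded program can carry several degrees along a branch of the chase at once. To describe this, let an *instruction* on $n$ registers be a map $[0,1]^n\to[0,1]^n$ whose components are expressions built from the $n$ variables and t-norms.

**Lemma 8.** *Let $\Pi$ be weakly guarded and let $D$ be a dataset. There are a vector $v\in[0,1]^n$ and a finite set $\Sigma$ of instructions such that every element of $\operatorname{Sp}(\Pi,D)$ is an entry of a vector reachable from $v$ using $\Sigma$.*

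*Proof.* Split each existential rule $r$ into $\mathrm{body}(r)\to F_r(\mathbf x)$ and $F_r(\mathbf x)\to\exists\mathbf z\,S(\mathbf x,\mathbf z)$, with $F_r$ fresh. This preserves weak guardedness and, up to renaming nulls, the degrees of the old atoms.

We use the usual tree structure of a weakly guarded chase [3]. Let $\Delta$ be the set of constants of $D$. The root has the *bag* $\Delta$. Each derivable atom $F_r(\mathbf a)$ is a node, whose bag consists of $\Delta$, $\mathbf a$, and the nulls that $r$ creates from $\mathbf a$. Its parent is the node creating a most deeply nested null of $\mathbf a$, or the root if there is none.

By induction on derivations, the terms of each derivable atom lie in one bag, and $\mathbf a$ lies in the bag of the parent. Indeed, the terms of a derivable body lie in $\Delta$ or in its guard. Moreover, a subset of a bag that avoids the nulls created there lies in the parent's bag.

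Fix a node $\nu=F_r(\mathbf a)$. Call an atom *inner* if it contains a null created at or below $\nu$. Consider a trigger with a derivable body and an inner head. Its body is $F_r(\mathbf a)$ or lies in a bag at or below $\nu$. So each body atom is either inner or an atom over $\Delta\cup\mathbf a$. We can therefore cut any derivation of an inner atom so that all leaves are atoms over $\Delta\cup\mathbf a$ and all other atoms are inner.

Let $A$ be an inner atom over the bag of $\nu$. Replace the distinct nulls of $\mathbf a$ by formal constants. Consider all finite trees of triggers that derive the counterpart of $A$ from atoms over $\Delta$ and these constants. Each tree gives a t-norm expression in its leaves. If we substitute $\mathbf a$ back and evaluate in $I^\infty$, the value is at most $I^\infty(A)$. If $A$ is derivable, a cut optimal derivation attains this value.

This set of expressions depends only on $r$, on the equalities among $\mathbf a$ and $\Delta$, and on the counterpart of $A$. So only finitely many such sets arise. By Higman's theorem, each has finitely many minimal members under embedding, and the maximum is attained by one of them.

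For each bag, list the degrees of the atoms over it. Pad the lists to a common length $n$, using at least one zero. We have shown that each entry for a child is computed from the parent's vector by one of finitely many expressions. Let $\Sigma$ consist of all $n$-tuples of these expressions, and let $v$ be the vector of the root. ∎

Deleting an instruction from a computation can lower its result, because instructions overwrite registers. So the bound for sequences in (1) does not apply directly. We get around this with Simon's factorisation forest theorem [13], which says the following. Let $M$ be a homomorphism from $\Sigma^+$ to a finite semigroup. Put $W_0=\Sigma$. Let $W_{s+1}$ consist of $W_s$, the products of two words of $W_s$, and the products of any number of words of $W_s$ that share one idempotent image under $M$. Then $W_s=\Sigma^+$ for some finite $s$.

**Lemma 9.** *For every finite set $\Sigma$ of instructions and every vector $v$, the entries of the vectors reachable from $v$ form a set of order type below $\varepsilon_0$.*

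*Proof.* A word $u\in\Sigma^+$ defines a map $f_u$. Put $u\preceq u'$ if $f_u\ge f_{u'}$ pointwise. Call a quasi-order *small* if it is a well-quasi-order of maximal order type below $\varepsilon_0$. By (1), smallness is preserved by finite unions, finite products, and the formation of finite sequences. It suffices to show that $(\Sigma^+,\preceq)$ is small.

Let $M(u)$ be the Boolean matrix whose entry $(i,j)$ says whether variable $i$ occurs in the $j$th expression of $f_u$. This is a homomorphism. We show by induction that each $W_s$ is small. Concatenation is monotone, so products with a bounded number of factors from $W_s$ form a small set. It remains to fix an idempotent matrix $e$, put $F=\{u\in W_s:M(u)=e\}$, and consider products $u=u_1\cdots u_\ell$ of $\ell>n$ words from $F$.

Take any input $x_0$ and let $x_j=f_{u_j}(x_{j-1})$. Call register $i$ *recurrent* if $e_{ii}=1$, and let $y_j$ be the restriction of $x_j$ to the recurrent registers. An expression never exceeds a variable occurring in it, so $y_0\ge y_1\ge\cdots$. For $j>n$, call $(u_{j-n},\dots,u_j)$ the $j$th *window*.

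We can recover $x_j$ from this window and $y_{j-n-1},\dots,y_{j-1}$. Start with $y_{j-n-1}$ and zeros in the other registers. Then run the window, overwriting the recurrent registers with the given values between its factors. The initial zeros cannot influence the result. Such an influence would pass through $n+1$ non-recurrent registers, two of which would coincide, and $e^2=e$ would make that register recurrent. This reconstruction is monotone in the vectors $y$ and in the maps of the window.

Encode $u$ by its first $n$ factors, the sequence of its windows except the last, and its last window. The code lies in the small order $F^n\times(F^{n+1})^*\times F^{n+1}$.

Suppose that the code of $u$ is below that of $u'=u'_1\cdots u'_{\ell'}$. Then there is a strictly increasing map $\pi:\{0,\dots,\ell\}\to\{0,\dots,\ell'\}$ that fixes $0,\dots,n$, sends $\ell$ to $\ell'$, and matches each window of $u$ with a window of $u'$ above it in $\preceq$. Run both words on the same input. We claim that $x_j\ge x'_{\pi(j)}$ for all $j$. For $j\le n$ this follows by comparing the first $n$ factors. For $j>n$ and $1\le t\le n+1$, induction gives

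$$y_{j-t}\ \ge\ y'_{\pi(j-t)}\ \ge\ y'_{\pi(j)-t},$$

since $\pi(j-t)\le\pi(j)-t$. Monotonicity of the reconstruction proves the claim.

Taking $j=\ell$ gives $u\preceq u'$. So these products form a monotone image of a subset of a small order. ∎

**Theorem 10.** *Let $k\ge2$. Over guarded programs with at most $k$ t-norms and all datasets, the supremum of $\operatorname{len}(\Pi,D)$ is $\varepsilon_0$. It is not attained. The same holds for weakly guarded programs.*

*Proof.* Lemmas 8 and 9 and Proposition 1 give $\operatorname{len}(\Pi,D)<\varepsilon_0$.

For the lower bound, suppose that a 2-staircase contains increasing points $(y_\xi)_{\xi\le\beta}$ of level at most $s$. Append a source $w$, and choose $\delta$ in (2) with $\Omega^\delta$ above all coordinates. Append the points $(w(1)\oplus y_\xi(1),\ T_\xi)$ for $\xi\le\beta$, and let $w'$ be the last of them. Then append $(T_\xi,\ w'(2)\oplus y_\xi(2))$ for $\xi\le\beta$. These are markers of level at most $s+1$. Lemma 6 now gives $\omega^{\omega^\beta}$ points of level at most $s+2$.

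Starting from one source, repeat this with $\beta=0,1,\omega,\omega^\omega,\dots$. For each limit ordinal $\lambda<\varepsilon_0$ we obtain, after finitely many repetitions, a staircase with finitely many sources whose points of level at most $s$ have order type at least $\lambda$, for some finite $s$. Apply Lemma 2, and let $c_1,\dots,c_m$ be the degrees of the sources.

Consider registers $R_0,\dots,R_s$ with the assignments

$$R_0:=c_j,\qquad R_h:=R_{h-1},\qquad R_h:=R_h\odot_iR_{h-1}.$$

By induction on $h$, the degree of any point of level at most $h$ can be put in $R_h$ without changing the higher registers. For each assignment $\iota$, take the rules

$$N(x)\to\exists y\,E_\iota(x,y),\qquad E_\iota(x,y)\to N(y),\qquad E_\iota(x,y)\odot_iB_{\iota,h}\to R_h(y)\quad(h\le s).$$

For the register changed by $\iota$, the expression $B_{\iota,h}$ is, respectively, a nullary atom $C_j$, the atom $R_{h-1}(x)$, or $R_h(x)\odot_iR_{h-1}(x)$. For the other registers it is $R_h(x)$. If $\iota$ mentions no t-norm, let $i=1$.

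This program is guarded. Give $N(a)$ degree $1$ and each $C_j$ degree $c_j$. The nulls correspond to finite sequences of assignments, and the atoms $R_h$ on a null hold the resulting register contents. So the spectrum has order type at least $\lambda$, and Proposition 1 applies. ∎

With a single t-norm, the differences between the fragments disappear.

**Proposition 11.** *For programs with one t-norm, the supremum of $\operatorname{len}(\Pi,D)$ is $\omega^\omega$, and it is not attained. This holds for warded, guarded, and arbitrary programs.*

*Proof.* By commutativity and associativity, the closure of $m$ degrees is a monotone image of a subset of $\mathbb N^m$. Its order type is therefore at most $\omega^m$. Conversely, the non-zero ordinals below $\omega^m$ form a 1-staircase with sources $1,\omega,\dots,\omega^{m-1}$, and all its points have level at most 1. Use the programs of Theorems 7 and 10 with $i=1$ only. ∎

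## 6 Restricting to Continuous t-Norms

In this section we show that left-continuity cannot be strengthened to continuity in Theorem 5. We use two standard facts [8].

- If $e$ is an idempotent of a continuous t-norm and $x\le e\le y$, then $x\odot y=x$.
- For every family of disjoint open subintervals of $[0,1]$, there is a continuous t-norm that is a rescaled product on the closure of each interval and the minimum elsewhere. It is called an *ordinal sum of products*.

Write $\Theta(\delta)=\omega^{\omega^\delta}$. By (1), sets of order type below $\Theta(\delta)$ are preserved by finite unions and by the operations $(X,Y)\mapsto X\odot Y$.

**Lemma 12.** *For $k\ge1$ continuous t-norms and $\operatorname{ot}X<\Theta(\delta)$, we have*

$$\operatorname{ot}\langle X\rangle\le\bigl(\Theta(\delta+\omega^{k-1})+1\bigr)\cdot\operatorname{ot}X<\Theta(\delta+\omega^{k-1}+1).$$

*Proof.* We use induction on $k$. The common idempotents of the t-norms form a closed set $Z$ containing $0$ and $1$. Partition $[0,1]$ into the intervals $[a,b)$, where $(a,b)$ is a component of the complement of $Z$, and the remaining singletons.

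The value of an expression lies in the same piece as its smallest generator. If this piece is $[a,b)$, generators of degree at least $b$ can be deleted without changing the value. So it suffices to assume $\emptyset\ne X\subseteq(a,b)$, put $C=\langle X\rangle$, and show that

$$\operatorname{ot}(C\cap[z,1])<\Theta(\delta+\omega^{k-1})\quad\text{for every }z>a.\tag{5}$$

Let $u\in[z,\max X]$, and choose one of the t-norms with $u\odot u<u$. Let $e$ be its least idempotent above $u$. Let $c$ be the largest element of $\{u\}\cup(C\cap[0,e))$. The powers of $c$ decrease to an idempotent below $e$, and hence below $u$. It follows that $c\odot u<u$.

By continuity, $u$ has an interval neighbourhood $J$ below $e$ such that $c\odot y$ lies below $J$ for all $y\in J$. Each $x\in C$ satisfies $x\ge e$ or $x\le c$. So for $y\in J$, the value $x\odot y$ either equals $y$ or lies below $J$. This property passes to subintervals.

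By compactness, we can partition $[z,\max X]$ into finitely many such intervals $J_1>\dots>J_N$. Let $C_l=C\cap(J_1\cup\dots\cup J_l)$, and let $\odot$ be the t-norm chosen for $J_l$. Then $C_l$ lies in the closure of

$$X\cup C_{l-1}\cup(C_{l-1}\odot C_{l-1})$$

under the other $k-1$ t-norms. Put $\gamma=0$ if $k=1$, and $\gamma=\omega^{k-2}+1$ otherwise. Induction on $l$ gives $\operatorname{ot}C_l<\Theta(\delta+\gamma\cdot l)$. Since $\gamma\cdot N<\omega^{k-1}$, this proves (5). ∎

**Theorem 13.** *Let $k\ge2$. Over programs with at most $k$ t-norms, all continuous, and all datasets, the supremum of $\operatorname{len}(\Pi,D)$ is*

$$\Theta(\omega^{k-1})\cdot\omega=\omega^{\omega^{\omega^{k-1}}+1}.$$

*It is not attained. The lower bound needs only ordinal sums of products.*

*Proof.* The strict upper bound follows from Lemma 12 with $\delta=0$ and Proposition 1.

For the lower bound, let $C$ be a well-ordered set closed under the t-norms. For $\gamma\ge1$, say that $C$ *has rank $\gamma$ at $u$* if $\operatorname{ot}(C\cap(u,u'))\ge\omega^\gamma$ for all $u'>u$.

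Suppose that $\odot$ is a rescaled product on $[a,b]$, and that $C$ has ranks $\gamma,\gamma'$ at $u,v\in(a,b)$. Then it has rank $\gamma+\gamma'$ at $u\odot v$. To see this, take consecutive elements $y<y'$ of $C$ slightly above $v$. The interval $(u\odot y,\ u\odot y')$ contains $x\odot y$ for all $x\in C$ slightly above $u$. So it contains a subset of $C$ of order type $\omega^\gamma$. These intervals are disjoint. In every right neighbourhood of $u\odot v$, they form a family of order type at least $\omega^{\gamma'}$.

The powers of $u$ decrease to $a$. Hence rank $\gamma$ at $u$ gives rank $\gamma\cdot\omega$ at $a$.

We claim that for all $a<u<b$ and $j\ge1$ there are $j$ ordinal sums of products, with intervals inside $(a,b)$, such that rank $\gamma$ at $u$ gives rank $\gamma\cdot\omega^{\omega^{j-1}}$ at $a$. We have just proved this for $j=1$. For the step from $j$ to $j+1$, choose

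$$b=a_0>u=u_0>a_1>u_1>\cdots$$

converging to $a$. Define the first $j$ t-norms by applying the claim to each triple $a_{n+1}<u_n<a_n$. Give the last t-norm the intervals $(u_{n+1},u_n)$. It carries any rank at $a_{n+1}$ to $u_{n+1}$. So $C$ has rank $\gamma\cdot\omega^{\omega^{j-1}\cdot n}$ at $u_n$, and rank $\gamma\cdot\omega^{\omega^j}$ at $a$.

Use this construction with $k$ t-norms and the generator $a_1$. Its powers under the last t-norm give rank 1 at $u_1$. Starting the argument there gives rank $\omega^{\omega^{k-1}}$ at $a$. Repeating the construction in $m$ disjoint intervals gives $m$ generators whose closure has order type at least $\Theta(\omega^{k-1})\cdot m$ within $(0,1)$. The program $\Pi_k$ produces all these degrees, and Proposition 1 applies. ∎

The continuous example in the introduction is the case $k=2$, $a_n=4^{-n}$, and $u_n=4^{-n}/2$. Its only common idempotents are $0$ and $1$. So (5) shows that its length is exactly $\omega^{\omega^\omega}$.

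## 7 Discussion and Future Work

**Summary.** The semi-oblivious truth-greedy chase extends to all $t$-Datalog$^\exists$ programs once limit steps are allowed, and we have determined how long it must then run. With one t-norm, warded, guarded, and arbitrary programs share the bound $\omega^\omega$. A second t-norm separates them into $\omega^{\omega^\omega}$, $\varepsilon_0$, and $\varphi(1,0,\omega)$. Further t-norms raise only the last of these bounds.

**Discussion.** The lower bounds concern the chase procedure. They do not show that entailment is computationally hard. They also depend on the freedom to choose t-norms. With only the minimum, product, and Łukasiewicz t-norms, finitely many generated degrees lie above any positive threshold, so Proposition 1 gives length at most $\omega^2$.

In our lower bounds, every existential rule has a head predicate of its own, so no other atom can witness its head. These bounds therefore hold also for the restricted chase, where one looks for other values of the existential variables before applying a trigger.

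**Future work.** We have not determined the bounds for warded and guarded programs when all t-norms are continuous. We also do not know whether a pair of t-norms given by simple closed formulas reaches $\Gamma_0$.

## References

[1] G. Berger, G. Gottlob, A. Pieris, and E. Sallinger. The space-efficient core of Vadalog. *ACM Transactions on Database Systems*, 47(1), 2022.

[2] A. I. Bufetov, G. Nivasch, and F. Pakhomov. Generalized fusible numbers and their ordinals. arXiv:2205.11017, 2022.

[3] A. Calì, G. Gottlob, and M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *Journal of Artificial Intelligence Research*, 48:115–174, 2013.

[4] D. H. J. de Jongh and R. Parikh. Well-partial orderings and hierarchies. *Indagationes Mathematicae*, 39:195–207, 1977.

[5] J. Erickson, G. Nivasch, and J. Xu. Fusible numbers and Peano arithmetic. *Logical Methods in Computer Science*, 18(3), 2022.

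[6] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2:326–336, 1952.

[7] S. Jenei and F. Montagna. A proof of standard completeness for Esteva and Godo's logic MTL. *Studia Logica*, 70:183–192, 2002.

[8] E. P. Klement, R. Mesiar, and E. Pap. *Triangular Norms*. Trends in Logic 8, 2000.

[9] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[10] M. Lanzinger, S. Sferrazza, P. A. Wałęga, and G. Gottlob. Fuzzy Datalog$^\exists$ over arbitrary t-norms. In *Proceedings of LPAR*, pages 426–444, 2024. arXiv:2403.02933.

[11] M. Pouzet and M. Sobrani. The order type of the collection of finite series-parallel posets. *Discrete Mathematics*, 265, 2003.

[12] D. Schmidt. *Well-Partial Orderings and Their Maximal Order Types*. Habilitationsschrift, Heidelberg, 1979. Reprinted in *Well-Quasi Orders in Computation, Logic, Language and Reasoning*, Springer, 2020.

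[13] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72(1):65–94, 1990.
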